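\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The order cost of double-sided frequency weights\\ in $\mathcal{H}_2$ model order reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a stable system of order $n$ with $m$ inputs, $p$ outputs, and stable input and output weights. Let $d=\min(m,p)$, and let $e_k$ be the optimal weighted $\mathcal{H}_2$ error at order $k$. We ask how many states a polynomial-time method needs in order to come within a weight-independent factor of $e_k$. An algorithm is given that returns a stable model of order at most $2dk$ with error $O(k^416^k)\,e_k+\eta$, for any tolerance $\eta>0$. The order is nearly the best possible. For every $\epsilon>0$, achieving order $d^{1-\epsilon}k$ is NP-hard, even if the error factor may be exponential in a polynomial of $n$, $m$, and $p$. It is NP-hard to remove even one state with such a guarantee relative to $e_2$. The hard instances are rectangular, have growing $m$ and $p$, and use high-order weights. For square systems we obtain the exponent $1/3-\epsilon$. The obstruction requires both weights: with a single weight, order $2k^2$ suffices for the same error bound, whatever $m$ and $p$ are.
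\end{abstract}

\section{Introduction}
Model order reduction (MOR) replaces a dynamic system by a reduced-order model (ROM) with similar behaviour. In many applications, the error that matters is filtered on both sides. In controller reduction, for example, the closed loop supplies an input weight and an output weight \citep{obinata}. A method that ignores the weights can lose a factor equal to the product of their condition numbers along the imaginary axis, and for band-pass weights this product is infinite. One therefore wants guarantees that do not depend on the weights.

Without weights, the Hankel singular values bound the best $\mathcal{H}_\infty$ error from below and the error of balanced truncation from above \citep{glover}. \citet{enns} proposed a frequency-weighted counterpart. In the double-sided case it can lose stability, and the error bound that he conjectured is false \citep{vangestel}. Many variants have followed; see \citep{ghafoor}.

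For the $\mathcal{H}_2$-norm, most work has aimed at the first-order optimality conditions \citep{gugercin,halevi,petersson}. Interpolatory methods for the single-sided case are given in \citep{anic,breiten}. The starting point of the present paper is the work of \citet{zulfiqar} on the double-sided case. They avoid nonlinear optimization by using an oblique projection, argue that projection cannot meet the optimality conditions exactly, and argue that the deviation shrinks as the order of the ROM grows. This raises a quantitative question. \emph{By how much must the order grow before an efficient method, based on projection or not, can compete with the best ROM of order $k$ for all weights?}

The published results that we know do not answer it. \citet{ghane} prove that unweighted scalar $\mathcal{H}_\infty$ reduction is NP-hard at the exact order and the exact error, and they leave approximation open. For constant matrices, weighted low-rank approximation is NP-hard \citep{gillis}, and matrix completion remains hard under some relaxations of the rank \citep{peeters,hardt,chawin}. These results do not give a gap that is nearly linear in the smaller dimension. On the positive side, \citet{sou} relax $\mathcal{H}_\infty$ reduction to a quasi-convex problem by doubling the degree of the denominator. The relaxed solution is unstable, and its stable part need not be accurate in a weighted norm.

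In this paper, we answer the question up to a factor $d^{\epsilon}$, where $d$ is the smaller of the numbers of inputs and outputs.
\begin{enumerate}
\item Order $d^{1-\epsilon}k$ is NP-hard to achieve, even with an exponential error factor (Theorem \ref{thm:hard} and Corollary \ref{cor:hard}). Here the numbers of inputs and outputs are part of the problem data and may be unequal.
\item Order $2dk$ is achievable in polynomial time, with a stable ROM and an error factor $O(k^416^k)$ that depends neither on the system nor on the weights (Theorem \ref{thm:alg}).
\item In the single-sided case, the same factor is achievable at order $2k\min(k,d)$ (Theorem \ref{thm:single}).
\end{enumerate}
For $k=2$ the contrast is as follows. With one weight, eight states give a constant factor. With two weights, no polynomial-time method can guarantee such a factor at any order below that of the original system, unless $\mathrm{P}=\mathrm{NP}$.

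Section \ref{sec:pre} fixes the setting. Section \ref{sec:hard} proves the lower bound, Section \ref{sec:alg} presents the algorithm, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
This section states the problem and moves it to the unit disc. Table \ref{tab} collects the notation.

\begin{table}[!h]
\centering
\caption{Notation}\label{tab}
\begin{tabular}{|c|l|}
\hline
Symbol & Meaning\\ \hline
$\mathbb{D}$, $\mathbb{T}$ & Open unit disc, unit circle\\
$|\cdot|$ & Modulus, Euclidean norm, or Frobenius norm\\
$\|\cdot\|_2$, $\|\cdot\|_\infty$ & Root mean square and maximum of $|\cdot|$ on $\mathbb{T}$\\
$\|\cdot\|_1$ & Sum of the moduli of the coefficients (submultiplicative)\\
$\mathcal{P}_k$ & Real polynomials of degree at most $k$, identified with $\mathbb{R}^{k+1}$\\
$O(\cdot)$ & Upper bound with an absolute constant\\ \hline
\end{tabular}
\end{table}

\subsection{Problem Setting}
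Let $H(s)$ be a real stable $p\times m$ transfer function of order $n$, and put $d=\min(m,p)$. Let $W_i(s)$ and $W_o(s)$ be real, stable, proper weights of sizes $m\times m$ and $p\times p$. As in \citep{zulfiqar}, the ROM keeps the feedthrough term of $H$, so we take that term to be zero. A ROM of order $r$ is
\[
\tilde H(s)=\tilde C(sI-\tilde A)^{-1}\tilde B,\qquad \tilde A\in\mathbb{R}^{r\times r},
\]
with real $\tilde B$ and $\tilde C$. Its \emph{error} is $\|W_o(H-\tilde H)W_i\|_{\mathcal{H}_2}$. For an unstable ROM, the error means the corresponding $\mathcal{L}_2$-norm on the imaginary axis. We write $e_k$ for the infimum of the error over stable ROMs of order at most $k$. The problem is \emph{single-sided} if $W_i=I$ or $W_o=I$.

In complexity statements, $H$, $W_i$, and $W_o$ are given by stable state-space realizations with rational entries, and time is counted in bit operations.

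\subsection{Transfer to the Unit Disc}
Put $z=(1-s)/(1+s)$, and regard the weights as functions of $z$. We represent a strictly proper $G(s)$ by $(s+1)G(s)$, also regarded as a function of $z$, and we keep the letter $H$ for the original system. The ROM becomes
\begin{equation}\label{eq:pencil}
R(z)=2\tilde C\big[(I-\tilde A)-z(I+\tilde A)\big]^{-1}\tilde B=\frac{N(z)}{q(z)},\qquad q\in\mathcal{P}_r,\quad N\in\mathcal{P}_{r-1}^{p\times m}.
\end{equation}
Its error equals $\|H-R\|_w/\sqrt2$, where
\[
\|E\|_w=\|W_oEW_i\|_2 .
\]
A polynomial is called \emph{stable} if it has no zero in $\overline{\mathbb{D}}$. If $\tilde A$ is Hurwitz, the determinant $q$ of the pencil in (\ref{eq:pencil}) is stable. Conversely, let $q\in\mathcal{P}_r$ be stable and let $N\in\mathcal{P}_{r-1}^{p\times m}$. Realizing each row, or each column, separately shows that $N/q$ is a stable ROM of order at most $dr$.

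\section{Limitation of Efficient Double-sided MOR}\label{sec:hard}
In this section, we reduce from the NP-complete problem \textsc{Subset Sum} \citep{karp}. An instance consists of positive integers $w_1,\dots,w_t$, with $t\ge2$ and sum $w$, and an integer target $w_0\in[1,w]$. It is \emph{solvable} if some of the numbers $w_1,\dots,w_t$ add up to $w_0$.

\begin{theorem}\label{thm:hard}
Fix $\epsilon>0$. There is a polynomial-time algorithm whose input is an instance of \textsc{Subset Sum}, an integer $\kappa\ge1$ in unary, and an integer $\Phi\ge1$ in binary, and whose output is a stable system $H$ of order $n=g\kappa$, stable weights $W_i$ and $W_o$, and a rational $\theta>0$, with the following properties. The integers $g$, $p$, and $m$ depend only on the instance and on $\epsilon$, and
\[
g\le p\le g^{1+\epsilon},\qquad p\le m\le g^{3+\epsilon}.
\]
The weights are invertible on the imaginary axis and at infinity. Moreover:
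\begin{enumerate}
\item[(a)] If the instance is solvable, then $e_{2\kappa}\le\theta$.
\item[(b)] Otherwise, every ROM of order less than $n$, stable or not, has error greater than $\Phi\theta$.
\end{enumerate}
The integer $g$ can be required to exceed any given constant.
\end{theorem}

\begin{corollary}\label{cor:hard}
Fix $\epsilon\in(0,1)$ and an integer $c\ge1$. Unless $\mathrm{P}=\mathrm{NP}$, no algorithm that takes $H$, $W_i$, $W_o$, $k\le n$, and a rational $\eta>0$, and runs in polynomial time, can always return a stable ROM of order at most $d^{1-\epsilon}k$ with error at most
\begin{equation}\label{eq:guar}
2^{(n+m+p)^c}e_k+\eta .
\end{equation}
This remains true if $k=2$, and also if $k$ must exceed a fixed power of $m+p$. For $k=2<n$, no such algorithm can achieve (\ref{eq:guar}) even at order $n-1$. For square systems, the first statement holds with $d^{1/3-\epsilon}k$ in place of $d^{1-\epsilon}k$.
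\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:hard} with $\epsilon/2$ and $\Phi=2^{(n+m+p)^c}+1$, and put $k=2\kappa$ and $\eta=\theta$. Here $\kappa$ may be $1$ or any fixed power of $m+p$. For large $g$ we have $d^{1-\epsilon}k<g\kappa=n$. The returned ROM therefore has error at most $\Phi\theta$ exactly when the instance is solvable. Its squared error is rational and is found by solving a Lyapunov equation.

For square systems, append zero rows to $H$ and an identity block to $W_o$ until $p=m$. Deleting those rows from a ROM increases neither its order nor its error, so (a) and (b) persist. Now $d\le g^{3+\epsilon/2}$, and the same argument applies.
\end{proof}

The proof of the theorem has three parts. We encode the instance as a common zero of two polynomials of exponential degree, then as a gap in the rank of a matrix, and finally as a pair of weights.

\subsection{Encoding by Chebyshev Polynomials}
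The encoding of subsets through the Chinese remainder theorem is due to \citet{plaisted}; for a Chebyshev version see \citep{perrucci}. Let $\ell_1<\dots<\ell_t$ be the first $t$ primes, let $M$ be their product, and let $T_j$ be the Chebyshev polynomials.

Form a tree from $t+1$ paths, each with $t$ edges, that share a root $o$. Its leaves are $v_0,\dots,v_t$. Each node $v\ne o$ carries a polynomial $f_v$. Along path $0$ these are $T_{\ell_1},\dots,T_{\ell_{t-1}}$, followed by $T_{\ell_t}-1$. Along path $i\ge1$ they are the $T_{\ell_j}$ with $j\ne i$, followed by
\[
\frac{w_i}{w\ell_i}\sum_{j=0}^{\ell_i-1}T_j-\frac{w_0}{tw}.
\]
Thus $\deg f_v\le\ell_t$ and $\|f_v\|_1\le4^{\ell_t}$. Put $F_o(x)=x$, and $F_v=f_v\circ F_u$ when $u$ is the parent of $v$. Define
\[
E_0=F_{v_0}=T_M-1,\qquad E_1=\sum_{i=1}^tF_{v_i}.
\]

\begin{lemma}\label{lem:cheb}
If the instance is solvable, there is a real $\gamma$ with $E_0(\gamma)=E_1(\gamma)=0$ and $|F_v(\gamma)|\le1$ for all $v$. Otherwise, $\max(|E_0(\xi)|,|E_1(\xi)|)\ge(12w)^{-2}$ for all $\xi\in\mathbb{C}$.
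\end{lemma}

\begin{proof}
Let $\psi_0=2\pi K/M$ with $K\in\mathbb{Z}$. Then $E_0(\cos\psi_0)=0$, all $|F_v(\cos\psi_0)|\le1$, and
\[
E_1(\cos\psi_0)=\frac1w\Big(\sum_{i:\ \ell_i\mid K}w_i-w_0\Big).
\]
Every subset of the indices arises from some $K$. This proves the first statement.

Now let the instance be unsolvable. Write $\xi=\cos\psi$ with $\psi\in\mathbb{C}$, and suppose that $|E_0(\xi)|=2|\sin(M\psi/2)|^2<(12w)^{-2}$. Since $|\sin\zeta|\ge\frac2\pi\operatorname{dist}(\zeta,\pi\mathbb{Z})$, some $\psi_0$ as above satisfies $M|\psi-\psi_0|\le1/(4w)$. Up to an additive constant, $E_1(\cos\psi)$ is a convex combination of functions $\cos j\psi$ with $0\le j<M$. Hence it differs from $E_1(\cos\psi_0)$ by at most $e^{1/(4w)}-1\le1/(2w)$. As $|E_1(\cos\psi_0)|\ge1/w$, we get $|E_1(\xi)|\ge1/(2w)$.
\end{proof}

\subsection{A Gap in the Rank}
The next step rests on the classical fact that a Hankel matrix of low rank yields a short recurrence. We recall the idea of obtaining a polynomial gap from linear constraints on long sequences of power sums from the hardness proof for the closest vector problem in \citep{openai}. The construction below is different and uses no result from that work.

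Let $g\ge1$ be an integer, and put
\[
\nu=g\ell_t,\qquad \tau=c_0\,g\nu t,
\]
where $c_0$ is a large absolute integer. Consider matrices $Y$ with one row labelled $0$, further rows $(v,i)$ for $1\le i\le g$, and columns $(v,a,j)$ for $0\le a\le g$ and $0\le j\le\tau+\nu+g$. Here $v$ runs over the nodes. Row $0$ defines linear functionals on polynomials in $x$ and $y$ by
\[
L_v(x^ay^j)=Y[0,(v,a,j)].
\]
We impose the following linear equations for all $0\le a\le g$, where $u$ denotes the parent of $v$:
\begin{align}
Y[(v,i),(v,a,j)]&=L_v(x^ay^{i+j}), && 1\le i\le g,\ j\le\tau+\nu,\label{c1}\\
L_o(x^ay^j)&=L_o(y^{a+j}), && j\le\nu,\label{c2}\\
L_v(x^ay^j)&=L_u\big(x^af_v(y)^j\big), && v\ne o,\ j\le g,\label{c3}\\
L_{v_0}(x^ay)&=\sum_{i=1}^tL_{v_i}(x^ay)=0.\label{c4}
\end{align}

\begin{proposition}\label{prop:rank}
If the instance is solvable, some real $Y$ of rank one with entries in $[-1,1]$ satisfies (\ref{c1})--(\ref{c4}) and $L_o(1)=1$.

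If it is unsolvable, let $\rho\ge(12w)^2$. Every complex $Y$ of rank at most $g$, with entries of modulus at most $\rho$, that satisfies (\ref{c1})--(\ref{c4}) up to errors $\rho^{-\tau}$ has $|L_o(1)|\le1/2$.
\end{proposition}

\begin{proof}
In the solvable case, take $\gamma$ from Lemma \ref{lem:cheb}. Let $Y$ be the outer product of the vector with entries $1$ and $F_v(\gamma)^i$ and the vector with entries $\gamma^aF_v(\gamma)^j$. Then $L_v$ is evaluation at $(\gamma,F_v(\gamma))$, and all equations hold.

Now consider the unsolvable case. No constant in $O(\cdot)$ below depends on $c_0$.

\emph{Step 1: recurrences with bounded roots.} For each $v$, the $g+1$ rows $0,(v,1),\dots,(v,g)$ are dependent. By (\ref{c1}), there is a polynomial $\hat P(y)$ of degree at most $g$, with $\|\hat P\|_1=1$, such that
\[
|L_v(x^ay^j\hat P)|\le\rho^{-\tau}\qquad(a\le g,\ j\le\tau+\nu).
\]
Write $\hat P=\lambda P_vU$. Here $\lambda$ is a scalar, $P_v$ is monic with roots in $|y|\le\rho$, and $U$ is a product of factors $1-y/y_i$ with $|y_i|>\rho$. Both $\|P_v\|_1$ and $1/|\lambda|$ are at most $(2\rho)^g$.

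The $j$th Taylor coefficient of $1/U$ has modulus at most $2^g(2/\rho)^j$. Its Taylor polynomial $U'$ of degree $\tau-1$ therefore satisfies $\|U'\|_1\le2^{g+1}$ and $\|1-UU'\|_1\le2^{2g+1}\rho^{-\tau/2}$. We use the identity
\[
P_v=\lambda^{-1}\hat PU'+P_v(1-UU').
\]
The recurrence controls the first term, and the bound on the entries of $Y$ controls the second. This gives
\begin{equation}\label{eq:rec}
|L_v(x^ay^jP_v)|\le\delta\qquad(a\le g,\ j\le\nu),
\end{equation}
for a number $\delta$ with $\rho^{-\tau}\le\delta\le\rho^{O(g)-\tau/2}$.

\emph{Step 2: removing the roots of $P_o$ one at a time.} Let $x_1,\dots,x_r$ be the roots of $P_o$ with multiplicity, so $r\le g$. Put
\[
\omega_i(y)=\prod_{l\le i}(y-x_l),\qquad \delta_i=\max\Big(\delta,\ \max_{j\le\nu}|L_o(y^j\omega_i(y))|\Big).
\]
By (\ref{eq:rec}), $\delta_r=\delta$. We claim that
\begin{equation}\label{eq:claim}
\delta_{i-1}\le\rho^{O(\nu t)}\delta_i\qquad(1\le i\le r).
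\end{equation}
It then follows that $|L_o(1)|\le\delta_0\le\rho^{O(g\nu t)-\tau/2}$, which is at most $1/2$ when $c_0$ is large enough.

Fix $i$. Write $\omega=\omega_{i-1}$, $\xi=x_i$, $\xi_v=F_v(\xi)$, and $c=L_o(\omega(y))$. Note that $\|\omega\|_1\le(2\rho)^g$. Since $y-\xi$ divides $y^j-\xi^j$,
\begin{equation}\label{eq:root}
|L_o(y^j\omega(y))-c\,\xi^j|\le\nu\rho^\nu\delta_i\qquad(j\le\nu).
\end{equation}
So (\ref{eq:claim}) follows once we show that $|c|\le\rho^{O(\nu t)}\delta_i$.

Define $\Lambda_v(f)=L_v(\omega(x)f(y))$. Say that $v$ is \emph{tracked within} $\beta\ge\delta_i$ if
\[
|\Lambda_v(y^j)-c\,\xi_v^j|\le\beta\qquad(j\le\nu).
\]
By (\ref{c2}) and (\ref{eq:root}), the root $o$ is tracked within $\rho^{O(\nu)}\delta_i$. Suppose that $u$ is tracked within $\beta$, and let $v$ be a child of $u$. For $j\le g$, the polynomial $f_v^j$ has degree at most $\nu$, and $\|f_v^j\|_1\le4^\nu$. Hence (\ref{c3}) gives
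\begin{equation}\label{eq:low}
|\Lambda_v(y^j)-c\,\xi_v^j|\le\rho^{O(\nu)}\beta\qquad(j\le g).
\end{equation}
Applying (\ref{eq:low}) to $P_v$ and using (\ref{eq:rec}), we obtain
\begin{equation}\label{eq:cP}
|c\,P_v(\xi_v)|\le\rho^{O(\nu)}\beta .
\end{equation}

If $|\xi_v|>2\rho$, then $|P_v(\xi_v)|\ge1$, and so $|c|\le\rho^{O(\nu)}\beta$. Otherwise, for $j\le\nu$, divide with remainder: $y^j=AP_v+A'$ with $\deg A'<g$. The coefficients of $A$ are complete symmetric functions of the roots of $P_v$, of degree at most $\nu$. Thus $\|A\|_1$, $\|A'\|_1$, and $|A(\xi_v)|$ are all at most $\rho^{O(\nu)}$. In the identity
\[
\Lambda_v(y^j)-c\,\xi_v^j=\Lambda_v(AP_v)+\big(\Lambda_v(A')-cA'(\xi_v)\big)-A(\xi_v)\,cP_v(\xi_v),
\]
the three terms are bounded by (\ref{eq:rec}), (\ref{eq:low}), and (\ref{eq:cP}), respectively. So $v$ is tracked within $\rho^{O(\nu)}\beta$.

The tree has depth $t$. Therefore, either $|c|\le\rho^{O(\nu t)}\delta_i$, or all leaves are tracked within $\rho^{O(\nu t)}\delta_i$. In the second case, (\ref{c4}) bounds both $|cE_0(\xi)|$ and $|cE_1(\xi)|$ by $\rho^{O(\nu t)}\delta_i$. By Lemma \ref{lem:cheb}, one of $|E_0(\xi)|$ and $|E_1(\xi)|$ is at least $1/\rho$. The bound on $|c|$ follows in this case too.
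\end{proof}

A pair of weights can test a measurement $u^TXv$ at a given frequency, but not a general linear functional of $X$. Two copies of $Y$ remove this restriction. We also add a known solution of rank $g$, which will become the original system.

\begin{proposition}\label{prop:meas}
From the instance and $g$, one can compute, in time polynomial in $g$ and the length of the instance, dimensions $p=O(gt^2)$ and $m=O(g^3t^5)$ with $g\le p\le m$, an integer $\sigma\ge1$, and rational vectors $\mathbf{u}_j\in\mathbb{R}^p$ and $\mathbf{v}_j\in\mathbb{R}^m$, $1\le j\le J$, with norms in $[1/2,1]$. With $X_0=\diag(I_g,0)\in\mathbb{R}^{p\times m}$, they have the following properties.
\begin{enumerate}
\item[(a)] If the instance is solvable, some real $X$ of rank two satisfies $|X-X_0|\le pm$ and $\mathbf{u}_j^T(X-X_0)\mathbf{v}_j=0$ for all $j$.
\item[(b)] If it is unsolvable and $\rho\ge(12w)^2$, no complex $X$ of rank less than $g$ satisfies $|X-X_0|\le\rho$ and $|\mathbf{u}_j^T(X-X_0)\mathbf{v}_j|\le\rho^{-\tau}/\sigma$ for all $j$.
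\end{enumerate}
\end{proposition}

\begin{proof}
Partition $X$ into $3\times3$ blocks with diagonal blocks $Z$, $Y$, and $Y'$. The block $Z$ is $g\times g$, and $Y$ and $Y'$ have the shape used above. Since $\ell_t\le t^2+1$, the dimensions are as stated. Impose the following equations:
\begin{itemize}
\item every entry outside the diagonal blocks, and every off-diagonal entry of $Z$, is zero;
\item (\ref{c2})--(\ref{c4}) hold for $Y$;
\item $Z_{ii}=Z_{11}$ for $i>1$, $Y'=Y$ entrywise, and $Z_{11}+L_o(1)=1$;
\item (\ref{c1}) holds with its left side read in $Y$ and its right side read in $Y'$.
\end{itemize}
Each equation in the first two groups involves a single row of $X$. Each of the others prescribes $X_{ab}\pm X_{a'b'}$, where the first group already requires $X_{ab'}$ and $X_{a'b}$ to vanish. Replace that expression by $(\mathbf{e}_a+\mathbf{e}_{a'})^TX(\mathbf{e}_b\pm\mathbf{e}_{b'})$, where $\mathbf{e}_a$ denotes a coordinate vector. Every equation now prescribes a value $\mathbf{u}^TX\mathbf{v}$, and $X_0$ satisfies all of them. Discard trivial equations, and scale the vectors by powers of two.

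For (a), take $X=\diag(0,Y,Y)$ with $Y$ from Proposition \ref{prop:rank}.

For (b), choose $\sigma$ so that the unscaled equations hold up to $\delta'=\rho^{-\tau}/(6g)$. The two-entry equations then hold up to $3\delta'$, so $Y$ satisfies (\ref{c1})--(\ref{c4}) up to $6\delta'\le\rho^{-\tau}$. Proposition \ref{prop:rank} gives $|L_o(1)|\le1/2$. On the other hand, $Z$ is singular, and the entries of $Z-Z_{11}I$ have modulus at most $3\delta'$. Hence $|Z_{11}|\le3g\delta'$, and $|L_o(1)-1|\le3(g+1)\delta'<1/2$. This is a contradiction.
\end{proof}

\subsection{Construction of the Weights}
\begin{proof}[Proof of Theorem \ref{thm:hard}]
Apply Proposition \ref{prop:meas} with $g=\lceil(Ct^5)^{1/\epsilon}\rceil$ for a large constant $C$. This gives the stated bounds on $p$ and $m$. In the variable $z$, let
\[
H(z)=\chi(z)X_0,\qquad \chi(z)=\sum_{l=1}^{\kappa}\frac1{z-4l}.
\]
This is a stable system of order $n=g\kappa$.

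Let $\rho$ be a power of two, to be fixed at the end. Put $\mu=\rho^{-\tau}$ and $h=32J^2\tau\log_2\rho$. For $0\le j\le J$, define
\[
\phi_j(z)=\Big[1-\frac14\Big(\frac{z^{2n}+z^{-2n}}2-\frac jJ\Big)^2\Big]^h .
\]
On $\mathbb{T}$ we have $0\le\phi_j\le1$, and for $j\ne l$,
\[
\phi_j\phi_l\le\big(1-1/(16J^2)\big)^h\le\mu^2 .
\]
Let $U_0=\mu I_p$ and $V_0=\mu I_m$. For $j\ge1$, let $U_j=\mathbf{u}_j\mathbf{u}_j^T$ and $V_j=\mathbf{v}_j\mathbf{v}_j^T$. Define
\[
W_o=z^{4nh}\Big(\mu^2I+\sum_{j=0}^J\phi_jU_j\Big),\qquad
W_i=z^{4nh}\Big(\mu^2I+\sum_{j=0}^J\phi_jV_j\Big).
\]
These are polynomials in $z$ of degree at most $8nh$, so they are stable. The bracketed matrices are positive definite on $\mathbb{T}$. Finally, put $\theta=(J+2)^2\kappa pm\,\mu^2$.

\emph{Solvable instances.} Take $X$ from Proposition \ref{prop:meas}(a). The ROM $\chi X$ is stable and has order $2\kappa$. Expand $W_o(X_0-X)W_i$ into $(J+2)^2$ terms. The terms containing $U_j(X_0-X)V_j$ with $j\ge1$ vanish. Every other term has norm at most $\mu^2|X_0-X|$ on $\mathbb{T}$. Since $|\chi|\le\kappa$ on $\mathbb{T}$, the error is at most $\theta$.

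\emph{Unsolvable instances.} Suppose that a ROM $R=N/q$ of order less than $n$ has error at most $\Phi\theta$. Let $\hat q$ be $q(z)\prod_l(z-4l)$, scaled so that $\|\hat q\|_\infty=1$. Then $\hat q$ and $G=\hat q\,(H-R)$ are polynomials of degree less than $2n$, and $\|W_oGW_i\|_2\le2\Phi\theta$. The polynomial $W_oGW_i$ has degree less than $18nh$. Therefore
\[
\|W_oGW_i\|_\infty\le K\mu^2,\qquad K=2\Phi(J+2)^2\kappa pm\sqrt{18nh}.
\]

Let $\mathcal{Z}_j$ be the set of the $2n$ solutions of $z^{2n}=e^{\mathrm{i}\arccos(j/J)}$. By the discrete Parseval identity, a polynomial of degree less than $2n$ is bounded on $\mathbb{T}$ by $\sqrt{2n}$ times its maximum on $\mathcal{Z}_j$. On $\mathcal{Z}_j$ we have $\phi_j=1$, and $\phi_l\le\mu^2$ for $l\ne j$.

On $\mathcal{Z}_0$, all singular values of both weights are at least $\mu$. Hence $|G|\le K$ there, and
\begin{equation}\label{eq:G1}
\|G\|_\infty\le\sqrt{2n}\,K .
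\end{equation}
On $\mathcal{Z}_j$ with $j\ge1$, the bracketed matrices differ from $U_j$ and $V_j$ by at most $(J+1)\mu^2\le1$ in spectral norm. Hence
\[
\tfrac14|\mathbf{u}_j^TG\mathbf{v}_j|\le|U_jGV_j|\le K\mu^2+3(J+1)\mu^2\sqrt{2n}\,K
\]
on $\mathcal{Z}_j$, and so
\begin{equation}\label{eq:G2}
\|\mathbf{u}_j^TG\mathbf{v}_j\|_\infty\le32n(J+1)K\mu^2 .
\end{equation}

The $\kappa$ discs $|z-4l|<2$ are disjoint. One of them therefore contains fewer than $g$ zeros of the determinant of the pencil in (\ref{eq:pencil}), counted with multiplicity. In that disc, choose a concentric circle $\mathcal{C}$ of radius in $[1,2)$ whose distance from every zero of $\hat q$ is at least $1/(8n)$. This is possible because the excluded radii have total length less than $1/2$. Put
\[
X=\frac1{2\pi\mathrm{i}}\oint_{\mathcal{C}}R(z)\,dz .
\]
The integral factors through a spectral projection of $\tilde A$ of rank less than $g$, so $X$ has rank less than $g$. The same integral of $H$ equals $X_0$.

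Let $z\in\mathcal{C}$, so that $2\le|z|\le6n$. Every zero $\zeta$ of $\hat q$ satisfies
\[
1+|\zeta|\le7n+|z-\zeta|\le57n^2|z-\zeta| .
\]
Since $\|\hat q\|_\infty=1$, this gives $|\hat q(z)|\ge(57n^2)^{-2n}$. Also, a polynomial of degree less than $2n$ is bounded at $z$ by $(6n)^{2n}$ times its maximum on $\mathbb{T}$. Integrating $G/\hat q$ over $\mathcal{C}$ and using (\ref{eq:G1}) and (\ref{eq:G2}), we obtain
\[
|X-X_0|\le\Xi,\qquad |\mathbf{u}_j^T(X-X_0)\mathbf{v}_j|\le\Xi\mu^2,\qquad \Xi=64(7n)^{6n}n(J+1)K .
\]

The number $\Xi$ depends on $\rho$ only through a factor $\sqrt{\log_2\rho}$. We can thus fix $\rho\ge\max(\sigma\Xi,(12w)^2)$ with $\log_2\rho$ polynomial in the length of the input. Then $\Xi\le\rho$ and $\Xi\mu^2\le\rho^{-\tau}/\sigma$, which contradicts Proposition \ref{prop:meas}(b).

With this $\rho$, the weights have polynomial degree and rational coefficients of polynomial length. This completes the proof.
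\end{proof}

\begin{remark}
The theorem also excludes efficient two-sided error estimates of the kind that Hankel singular values provide. Suppose that numbers $\sigma_k$ satisfied $\sigma_k\le Fe_k$ and $e_{\lfloor d^{1-\epsilon}k\rfloor}\le F\sigma_k$ for all systems and weights, with $F=2^{(n+m+p)^c}$. They would separate cases (a) and (b) for $\Phi=2F^2$. Hence they are not computable in polynomial time unless $\mathrm{P}=\mathrm{NP}$.
\end{remark}

\begin{remark}
For projection methods there is an unconditional statement. An oblique projection of a minimal realization of $H=\chi X_0$ vanishes outside the upper left $g\times g$ block. The matrix $X$ in the proof then has $L_o(1)=0$, and the contradiction arises even for solvable instances. For these, every such projection of order less than $n$ has error greater than $\Phi e_{2\kappa}$.
\end{remark}

\section{Stable MOR with a Weight-independent Error Bound}\label{sec:alg}
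In this section, we show that the order in Corollary \ref{cor:hard} is nearly the right one. No invertibility or minimum-phase assumption is made on the weights.

\begin{theorem}\label{thm:alg}
There is a deterministic algorithm that takes a stable $H$, stable weights $W_i$ and $W_o$, an integer $1\le k\le n$, and a rational $\eta>0$, runs in polynomial time, and returns a stable ROM of order at most $2dk$ with error at most
\[
O(k^416^k)\,e_k+\eta .
\]
\end{theorem}

For the rest of the section we measure errors, including $e_k$, in $\|\cdot\|_w$. This changes all of them by the same factor $\sqrt2$.

\subsection{The Algorithm}
As in \citep{sk}, we linearize the error by fixing a trial denominator. As in \citep{sou}, the trial denominator comes from a sum of squares. We keep an ellipsoid of candidate denominators and shrink it by a determinant argument of the kind used in the ellipsoid method \citep{gls}. An additional test secures stability.

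Let $M$ now denote a real positive definite matrix of size $k+1$. Let $q_0,\dots,q_k\in\mathcal{P}_k$ be the columns of $M^{-1/2}$, and put
\[
K_M(z)=\sum_{i=0}^k|q_i(z)|^2 .
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
|q(z)|^2\le(q^TMq)\,K_M(z)\qquad(q\in\mathcal{P}_k,\ z\in\mathbb{C}).
\end{equation}
By the Fej\'er--Riesz theorem, there is a stable $\alpha_M\in\mathcal{P}_k$ with $|\alpha_M|^2=K_M$ on $\mathbb{T}$.

We use two families of positive semidefinite quadratic forms on $\mathcal{P}_k$, and we identify each form with its matrix. For a stable $\alpha\in\mathcal{P}_k$ and for $\zeta\in\mathbb{D}$, let
\[
Q_\alpha(q)=\min_{N\in\mathcal{P}_{k-1}^{p\times m}}\Big\|\frac{qH-N}{\alpha}\Big\|_w^2,\qquad
S_\zeta(q)=\|q^\zeta\|_2^2,\qquad q^\zeta(z)=(1+\bar\zeta z)^k\,q\Big(\frac{z+\zeta}{1+\bar\zeta z}\Big).
\]
The polynomial $q^\zeta$ has degree at most $k$, takes the value $q(\zeta)$ at $0$, and is stable if $q$ is. Factoring it gives
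\begin{equation}\label{eq:S1}
S_\zeta(q)\le4^k|q(\zeta)|^2\qquad\text{for stable }q\in\mathcal{P}_k .
\end{equation}
Moreover,
\begin{equation}\label{eq:S2}
\tr(M^{-1}S_\zeta)=\sum_iS_\zeta(q_i)=\|\alpha_M^\zeta\|_2^2\ge|\alpha_M(\zeta)|^2 .
\end{equation}

\begin{algorithm}[!h]
\caption{Stable double-sided MOR}\label{alg}
\textbf{Input:} $H$, $W_i$, $W_o$, $k$, and a power of two $\varepsilon\le1/(10k)$.\\
\textbf{Output:} A stable ROM of order at most $2dk$.
\begin{algorithmic}[1]
\STATE Set $\Gamma=4(k+1)$ and $M=2(k+1)\Gamma I$.
\FOR{$12(k+1)^2\log_2(1/\varepsilon)$ iterations}
\IF{some $\zeta\in\mathbb{D}$ satisfies $\tr(M^{-1}S_\zeta)>4^k\Gamma K_M(\zeta)$}\label{st:test}
\STATE Choose such a $\zeta$ with rational coordinates, and set $S=S_\zeta$.
\ELSE
\STATE Compute a stable rational $\alpha\in\mathcal{P}_k$ with $\|\alpha_M/\alpha-1\|_\infty\le\varepsilon$.\label{st:alpha}
\STATE Record a model $N/\alpha^2$ that minimizes $\|H-N/\alpha^2\|_w$ over $N\in\mathcal{P}_{2k-1}^{p\times m}$.\label{st:ls}
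\STATE Set $S=Q_\alpha$. If $S=0$, leave the loop.
\ENDIF
\STATE Set $M_+=M+S/\tr(M^{-1}S)$.
\STATE Replace $M$ by an integer symmetric $M'$ with $M_+\preceq M'\preceq M_++2(k+1)I$.\label{st:round}
\ENDFOR
\STATE Return the recorded model with the smallest error.
\end{algorithmic}
\end{algorithm}

\subsection{Error Analysis}
We need one cited result, the corona theorem for vectors \citep{rosenblum}. It states that if a row $\varphi$ of analytic functions satisfies $0<\delta\le|\varphi|\le1$ in $\mathbb{D}$, then there is a bounded analytic column $f_0$ with $\varphi f_0=1$ and $\|f_0\|_\infty=O(\delta^{-4})$. The next lemma, of a type familiar from normalized coprime factorizations, controls the degree as well.

\begin{lemma}\label{lem:bezout}
Let $\varphi=(q_0,\dots,q_k)/\alpha_M$, and suppose that $|\varphi|\ge\delta>0$ in $\mathbb{D}$. Then there is a column $f$ with entries in $\mathcal{P}_k/\alpha_M$ such that $\varphi f=1$ and $\|f\|_\infty=O(k\delta^{-4})$.
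\end{lemma}

\begin{proof}
We work in the Hardy space $H^2$ of the disc. Let $P_+$ be the orthogonal projection from $L^2(\mathbb{T})$ onto it, and let $P_-=I-P_+$. Note that $|\varphi|=1$ on $\mathbb{T}$. Take $f_0$ from the corona theorem. Multiplication by $\varphi$ is then a surjection $\mathcal{T}:H^2(\mathbb{C}^{k+1})\to H^2$. Let
\[
f=\mathcal{T}^*(\mathcal{T}\mathcal{T}^*)^{-1}1
\]
be the solution of $\varphi f=1$ of least norm. It has real coefficients, by uniqueness.

\emph{Degree.} The complex span $\mathcal{K}$ of $\mathcal{P}_k/\alpha_M$ contains $1$. It is invariant under the backward shift, and hence under each map $\psi\mapsto P_+(\bar\varphi_i\psi)$. For $\psi\in\mathcal{K}$,
\[
\alpha_M(\psi-\mathcal{T}\mathcal{T}^*\psi)=\sum_iq_i\,P_-(\bar\varphi_i\psi).
\]
The left side is in $H^2$, and the right side has no Fourier coefficient of index $k$ or more. So both sides are polynomials of degree less than $k$. Thus $\mathcal{T}\mathcal{T}^*$ maps $\mathcal{K}$ into itself, and it does so bijectively because it is injective. It follows that the entries of $f$ lie in $\mathcal{K}$.

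\emph{Norm.} By the Beurling--Lax theorem, $\ker\mathcal{T}=\Theta H^2$ for an inner matrix $\Theta$. The kernel contains the vectors $\varphi_j\mathbf{e}_i-\varphi_i\mathbf{e}_j$. Hence $\Theta$ has $k$ columns, and $[\varphi^*\ \Theta]$ is unitary almost everywhere on $\mathbb{T}$. With $u=\Theta^*f$, we get $|f|^2=1+|u|^2$ on $\mathbb{T}$.

Since $f\perp\ker\mathcal{T}$ and $f-f_0\in\ker\mathcal{T}$, we have $u=P_-(\Theta^*f_0)$. The Hankel operator $\psi\mapsto P_-(u\psi)$ therefore has norm at most $\|f_0\|_\infty$. Let $\mathcal{B}=z^k\alpha_M(1/z)/\alpha_M(z)$, which is a Blaschke product of degree $k$. The function $\mathcal{B}(f-\varphi^*)$ is analytic and lies in $\ker\mathcal{T}$. So $\mathcal{B}u=\Theta^*\mathcal{B}(f-\varphi^*)$ is analytic, and the Hankel operator has rank at most $k$.

For a constant unit vector $\mathbf{e}$, the Hankel matrix of $\mathbf{e}^*u$ thus has trace norm at most $k\|f_0\|_\infty$. Every Fourier coefficient of $\mathbf{e}^*u$ appears on its diagonal or on its first superdiagonal. Hence $\|u\|_\infty\le2k\|f_0\|_\infty$, and the lemma follows.
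\end{proof}

Let $\beta\ge\max(1,\|W_oHW_i\|_\infty)$. For a bounded scalar function $b$, the identity $H-bR=b(H-R)+(1-b)H$ gives
\begin{equation}\label{eq:mult}
\|H-bR\|_w\le\|b\|_\infty\|H-R\|_w+\beta\|1-b\|_2 .
\end{equation}
Put $\eta_1=\beta\sqrt{k\varepsilon}$ and $\gamma=2e_k+5\eta_1$. A nearly optimal ROM may have poles arbitrarily close to $\mathbb{T}$. The following lemma supplies comparison models without this defect.

\begin{lemma}\label{lem:ball}
There are $N_*\in\mathcal{P}_{k-1}^{p\times m}$ and $q^\circ\in\mathcal{P}_k$ such that each polynomial $q$ in
\[
\mathcal{Q}=\{q^\circ\}\cup\{q^\circ+\varepsilon^{k+1}z^i:\ 0\le i\le k\}
\]
is stable and satisfies $\|q\|_2\le2^{k+1}$ and $\|H-N_*/q\|_w\le\gamma$.
\end{lemma}

\begin{proof}
Take a stable ROM $N_*/q_*$ of order at most $k$, with $q_*(0)=1$ and error at most $e_k+\eta_1$. Put $q^\circ(z)=q_*((1-\varepsilon)z)$. Then $\varepsilon^k\le|q^\circ|\le2^k$ on $\overline{\mathbb{D}}$. So each $q\in\mathcal{Q}$ is stable, has the stated norm, and satisfies $|q^\circ/q-1|\le2\varepsilon$ on $\mathbb{T}$.

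For $|x|\le1$ we have $|1-x|\le(1+\varepsilon)|1-(1-\varepsilon)x|$. Hence $b_1=q_*/q^\circ$ satisfies $\|b_1\|_\infty\le(1+\varepsilon)^k$. Since $b_1(0)=1$,
\[
\|1-b_1\|_2^2=\|b_1\|_2^2-1\le3k\varepsilon .
\]
Thus $b=q_*/q$ satisfies $\|b\|_\infty\le2$ and $\|1-b\|_2\le3\sqrt{k\varepsilon}$. Now apply (\ref{eq:mult}).
\end{proof}

\begin{proposition}\label{prop:err}
Algorithm \ref{alg} returns a stable ROM of order at most $2dk$ with error $O(k^416^k)(e_k+\eta_1)$.
\end{proposition}

\begin{proof}
Every recorded model is stable and has order at most $2dk$. Call an iteration \emph{successful} if step \ref{st:test} finds no $\zeta$ and $\tr(M^{-1}Q_\alpha)\le2\Gamma\gamma^2$.

\emph{Some iteration is successful.} Let $q\in\mathcal{Q}$. By (\ref{eq:cs}) and (\ref{eq:S1}),
\[
S_\zeta(q)\le4^kK_M(\zeta)\,q^TMq .
\]
By (\ref{eq:cs}) and Lemma \ref{lem:ball},
\[
Q_\alpha(q)\le\|q/\alpha\|_\infty^2\gamma^2\le2\gamma^2\,q^TMq .
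\]
In an unsuccessful iteration, it follows in either branch that $q^TM_+q\le(1+1/\Gamma)\,q^TMq$. Since $M_+\succeq2(k+1)\Gamma I$, the rounding in step \ref{st:round} costs at most one more factor $1+1/\Gamma$. On the other hand,
\[
\det M'\ge\det M_+\ge2\det M,
\]
because the eigenvalues of $M^{-1}S/\tr(M^{-1}S)$ are nonnegative and sum to one.

Suppose that the first $j$ iterations are unsuccessful, and put $c=2(k+1)\Gamma$. After these iterations, $q^TMq\le c\,4^{k+1}e^{2j/\Gamma}$ for all $q\in\mathcal{Q}$. Taking differences of elements of $\mathcal{Q}$ gives
\[
M_{ii}\le c\,4^{k+2}\varepsilon^{-2k-2}e^{2j/\Gamma}.
\]
By Hadamard's inequality,
\[
2^jc^{k+1}\le\det M\le c^{k+1}\big(4^{k+2}\varepsilon^{-2k-2}\big)^{k+1}e^{j/2}.
\]
Since $\varepsilon\le1/10$, this forces $j(\ln2-1/2)\le3(k+1)^2\ln(1/\varepsilon)$, and hence $j<12(k+1)^2\log_2(1/\varepsilon)$. So a successful iteration occurs.

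\emph{A successful iteration records an accurate model.} Since step \ref{st:test} finds no $\zeta$, inequality (\ref{eq:S2}) gives
\[
|\varphi(\zeta)|^2=\frac{K_M(\zeta)}{|\alpha_M(\zeta)|^2}\ge\frac1{4^k\Gamma}\qquad(\zeta\in\mathbb{D}).
\]
Lemma \ref{lem:bezout} provides a column $f$, with entries $f^{(0)},\dots,f^{(k)}$, such that $\|f\|_\infty=O(k^316^k)$. Let $N_i$ attain the minimum in $Q_\alpha(q_i)$, and put $R_0=\sum_if^{(i)}N_i/\alpha_M$. Since $\varphi f=1$,
\[
H-R_0=\sum_if^{(i)}\,\frac{q_iH-N_i}{\alpha_M}.
\]
The $f^{(i)}$ are scalar, so they commute with both weights. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:R0}
\|H-R_0\|_w^2\le\|f\|_\infty^2\,\|\alpha/\alpha_M\|_\infty^2\,\tr(M^{-1}Q_\alpha)\le4\Gamma\gamma^2\|f\|_\infty^2 .
\end{equation}
The model $(\alpha_M/\alpha)^2R_0$ has the form $N/\alpha^2$ with $N\in\mathcal{P}_{2k-1}^{p\times m}$, so it competes in step \ref{st:ls}. By (\ref{eq:mult}), its error is at most $2\|H-R_0\|_w+3\beta\varepsilon$. This proves the proposition.
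\end{proof}

\begin{remark}
The exponential factor enters only through stability. Replacing $f$ by $\varphi^*$ in (\ref{eq:R0}) gives a model of order at most $2dk$, in general unstable, with error $O(\sqrt k)(e_k+\eta_1)$.
\end{remark}

\subsection{Computational Aspects}
\begin{proof}[Proof of Theorem \ref{thm:alg}]
Root separation bounds keep the poles of the data at distance $2^{-\mathrm{poly}}$ from $\mathbb{T}$. Hence a valid $\beta$ of polynomial bit length can be written down. Choose $\varepsilon$, with $\log_2(1/\varepsilon)$ polynomial in the input length, so that the term containing $\eta_1$ in Proposition \ref{prop:err} is at most $\eta$. The number of iterations is then polynomial.

Each iteration gives $M\preceq M'\preceq4M$. So the integer matrices $M$ have polynomial bit length throughout. The function $K_M$ is computed from $M^{-1}$, without the square root.

Step \ref{st:test} concerns two strict polynomial inequalities in two real variables, of polynomial degree and bit length. Cylindrical decomposition decides them, and finds a rational solution if there is one, in polynomial time \citep{bpr}.

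In step \ref{st:alpha}, $K_M\ge2^{-\mathrm{poly}}$ on $\mathbb{T}$. Polynomially many digits of the coefficients of $\alpha_M$ therefore suffice, and they are obtained by polynomial root finding \citep{pan}. The approximation $\alpha$ is stable by Rouch\'e's theorem.

The weighted inner products needed for step \ref{st:ls}, for $Q_\alpha$, and for comparing the errors are rational numbers, obtained from Lyapunov equations of polynomial size. The minimizations are rational linear least-squares problems. For step \ref{st:round}, round the entries of $M_+$ to the nearest integers and add $(k+1)I$.
\end{proof}

\subsection{The Single-sided Case}
With only one weight, the unweighted side of the system can be compressed first. Corollary \ref{cor:hard} shows that this step has no efficient double-sided analogue unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}\label{thm:single}
If $W_o=I$ or $W_i=I$, then Theorem \ref{thm:alg} holds with order $2k\min(k,m,p)$ in place of $2dk$.
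\end{theorem}

\begin{proof}
By transposition, assume that $W_o=I$. We may also assume that $k<p$. Let $\Sigma$ be the mean of $HW_i(HW_i)^*$ over $\mathbb{T}$. It is a rational symmetric matrix, and every real orthogonal projection $\Pi$ satisfies
\[
\|(I-\Pi)H\|_w^2=\tr\big((I-\Pi)\Sigma\big).
\]
A ROM of order at most $k$ takes its values in the range of $\tilde C$. So the minimum of $\|(I-\Pi)H\|_w$ over projections of rank $k$ is at most $e_k$. An approximate eigendecomposition of $\Sigma$ gives, in polynomial time, a rational orthogonal projection $\Pi$ of rank $k$ with $\|(I-\Pi)H\|_w\le e_k+\eta/2$.

Multiplication by $\Pi$ does not increase $\|\cdot\|_w$, because $W_o=I$. The optimal order-$k$ error of $\Pi H$ is therefore at most $e_k$. Apply Theorem \ref{thm:alg} to $\Pi H$ with tolerance $\eta/2$, and let $N/\alpha^2$ be the result. Return $\Pi N/\alpha^2$. Its values lie in a fixed subspace of dimension $k$, so it has a stable realization of order at most $2k\min(k,m)$. Its error is at most
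\[
\|(I-\Pi)H\|_w+\|\Pi H-N/\alpha^2\|_w\le O(k^416^k)\,e_k+\eta .\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:con}
We asked how many extra states make frequency-weighted $\mathcal{H}_2$ reduction tractable with an error factor that is independent of the weights. In the double-sided case, multiplying the order by $2\min(m,p)$ is enough, while multiplying it by $\min(m,p)^{1-\epsilon}$ is not, unless $\mathrm{P}=\mathrm{NP}$. In the single-sided case, the numbers of inputs and outputs need not enter the order at all.

These are worst-case results, and no numerical experiments are reported. The weights in the lower bound have high order and are very ill-conditioned, so the bound does not conflict with the good performance observed on benchmarks in \citep{zulfiqar}. Three questions remain open here. The first is the exact exponent for square systems, which lies between $1/3$ and $1$. The second is whether the error factor at order $O(dk)$ can be made polynomial in $k$ while keeping stability. The third is whether order $O(k)$ suffices in the single-sided case.

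\begin{thebibliography}{}

\bibitem[Ani\'c et~al.(2013)]{anic}
Ani\'c, B., Beattie, C., Gugercin, S., and Antoulas, A.~C. (2013). Interpolatory weighted-$\mathcal{H}_2$ model reduction. \emph{Automatica}, 49(5):1275--1280.

\bibitem[Basu et~al.(2006)]{bpr}
Basu, S., Pollack, R., and Roy, M.-F. (2006). \emph{Algorithms in Real Algebraic Geometry}, 2nd edition. Springer.

\bibitem[Breiten et~al.(2015)]{breiten}
Breiten, T., Beattie, C., and Gugercin, S. (2015). Near-optimal frequency-weighted interpolatory model reduction. \emph{Systems \& Control Letters}, 78:8--18.

\bibitem[Chawin and Haviv(2025)]{chawin}
Chawin, D. and Haviv, I. (2025). New hardness results for low-rank matrix completion. In \emph{Mathematical Foundations of Computer Science}.

\bibitem[Enns(1984)]{enns}
Enns, D.~F. (1984). Model reduction with balanced realizations: An error bound and a frequency weighted generalization. In \emph{23rd IEEE Conference on Decision and Control}, pages 127--132.

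\bibitem[Ghafoor and Sreeram(2008)]{ghafoor}
Ghafoor, A. and Sreeram, V. (2008). A survey/review of frequency-weighted balanced model reduction techniques. \emph{Journal of Dynamic Systems, Measurement, and Control}, 130(6).

\bibitem[Ghane and Hassibi(2026)]{ghane}
Ghane, R. and Hassibi, B. (2026). Scalar $H_\infty$ rational approximation is NP-hard. arXiv:2612.46146.

\bibitem[Gillis and Glineur(2011)]{gillis}
Gillis, N. and Glineur, F. (2011). Low-rank matrix approximation with weights or missing data is NP-hard. \emph{SIAM Journal on Matrix Analysis and Applications}, 32(4):1149--1165.

\bibitem[Glover(1984)]{glover}
Glover, K. (1984). All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. \emph{International Journal of Control}, 39(6):1115--1193.

\bibitem[Gr\"otschel et~al.(1988)]{gls}
Gr\"otschel, M., Lov\'asz, L., and Schrijver, A. (1988). \emph{Geometric Algorithms and Combinatorial Optimization}. Springer.

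\bibitem[Gugercin et~al.(2008)]{gugercin}
Gugercin, S., Antoulas, A.~C., and Beattie, C. (2008). $\mathcal{H}_2$ model reduction for large-scale linear dynamical systems. \emph{SIAM Journal on Matrix Analysis and Applications}, 30(2):609--638.

\bibitem[Halevi(1990)]{halevi}
Halevi, Y. (1990). Frequency weighted model reduction via optimal projection. In \emph{29th IEEE Conference on Decision and Control}, pages 2906--2911.

\bibitem[Hardt et~al.(2014)]{hardt}
Hardt, M., Meka, R., Raghavendra, P., and Weitz, B. (2014). Computational limits for matrix completion. In \emph{Conference on Learning Theory}.

\bibitem[Karp(1972)]{karp}
Karp, R.~M. (1972). Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, pages 85--103. Plenum.

\bibitem[Obinata and Anderson(2001)]{obinata}
Obinata, G. and Anderson, B.~D.~O. (2001). \emph{Model Reduction for Control System Design}. Springer.

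\bibitem[OpenAI(2026)]{openai}
OpenAI (2026). Preprint on polynomial-factor hardness of the closest vector problem (cited from memory, for attribution only).

\bibitem[Pan(2002)]{pan}
Pan, V.~Y. (2002). Univariate polynomials: Nearly optimal algorithms for numerical factorization and root-finding. \emph{Journal of Symbolic Computation}, 33(5):701--733.

\bibitem[Peeters(1996)]{peeters}
Peeters, R. (1996). Orthogonal representations over finite fields and the chromatic number of graphs. \emph{Combinatorica}, 16(3):417--431.

\bibitem[Perrucci and Sabia(2007)]{perrucci}
Perrucci, D. and Sabia, J. (2007). Real roots of univariate polynomials and straight line programs. \emph{Journal of Discrete Algorithms}, 5(3):471--478.

\bibitem[Petersson(2013)]{petersson}
Petersson, D. (2013). \emph{A Nonlinear Optimization Approach to $\mathcal{H}_2$-Optimal Modeling and Control}. PhD thesis, Link\"oping University.

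\bibitem[Plaisted(1984)]{plaisted}
Plaisted, D.~A. (1984). New NP-hard and NP-complete polynomial and integer divisibility problems. \emph{Theoretical Computer Science}, 31:125--138.

\bibitem[Rosenblum(1980)]{rosenblum}
Rosenblum, M. (1980). A corona theorem for countably many functions. \emph{Integral Equations and Operator Theory}, 3:125--137.

\bibitem[Sanathanan and Koerner(1963)]{sk}
Sanathanan, C.~K. and Koerner, J. (1963). Transfer function synthesis as a ratio of two complex polynomials. \emph{IEEE Transactions on Automatic Control}, 8(1):56--58.

\bibitem[Sou et~al.(2008)]{sou}
Sou, K.~C., Megretski, A., and Daniel, L. (2008). A quasi-convex optimization approach to parameterized model order reduction. \emph{IEEE Transactions on Computer-Aided Design of Integrated Circuits and Systems}, 27(3):456--469.

\bibitem[Van Gestel et~al.(2001)]{vangestel}
Van Gestel, T., De Moor, B., Anderson, B.~D.~O., and Van Overschee, P. (2001). On frequency weighted balanced truncation: Hankel singular values and error bounds. \emph{European Journal of Control}, 7(6):584--592.

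\bibitem[Zulfiqar et~al.(2021)]{zulfiqar}
Zulfiqar, U., Sreeram, V., Ahmad, M.~I., and Du, X. (2021). Frequency-weighted $\mathcal{H}_2$-optimal model order reduction via oblique projection. arXiv:2101.06745.

\end{thebibliography}

\end{document}
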